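\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\alphab}{\boldsymbol{\alpha}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hf}{\widehat f}
\newcommand{\Bs}{B_{\mathrm{1s}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
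\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bfseries A Short Risk Analysis of Random Feature Distribution Regression via Recentering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Feature Distribution Regression (RaDR) predicts a response from a bag of samples by running ridge regression on the bag's average random features. Wang, Liu and Ding recently bounded its excess risk in terms of the number of bags, the bag size, and the number of features. Their proof combines uniform kernel approximation, concentration in Hilbert space, and two rounds of matrix perturbation. We prove their theorem in full without these tools. Completing a square recenters the ridge objective at a Monte Carlo copy of the ideal estimator, and the remaining errors are averages of bounded scalar variables. The only concentration result needed is Hoeffding's lemma. The argument also gives a stronger bound, which has no dependence on the dimension, no logarithm of the number of bags or features, and no compactness or spectral moment assumption.
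\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In many prediction problems, a label belongs to a whole population, and the learner sees only a sample from that population. Distribution regression models this situation by taking each input to be a probability measure observed through a finite bag. The standard estimator applies kernel ridge regression to the mean embeddings of the bags \citep{szabo2016}. Since it compares all pairs of instances, it is often accelerated with the random Fourier features of \citet{rahimi2007}. \citet{wang2026} call the resulting method Random Feature Distribution Regression (RaDR). Their main theorem bounds its excess risk by that of an ideal estimator, plus a cost for finite bags and a cost for finitely many features.

Analyses of such approximations follow two broad routes. The first starts from the closed form of the ridge solution. \citet{cortes2010} bounded the effect of perturbing the Gram matrix, and \citet{sutherland2015} extended their bound and combined it with uniform approximation of the kernel. The latter paper also gives dimension-free $L^2$ bounds on the kernel error. Operator methods yield sharper rates under source and capacity conditions, both for finite bags \citep{szabo2016} and for random features on vector inputs \citep{rudi2017}. The proof of \citet{wang2026} belongs to this route.

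The second route works with the objective function. \citet{rahimi2008} compared the trained predictor with a Monte Carlo copy of a fixed function and measured the error in $L^2$. \citet{lanthaler2023} developed this method for ridge regression. In related work, \citet{dai2014} compared a random feature expansion pointwise with the kernel expansion having the same coefficients, and \citet{bachoc2023} used convexity to reduce the effect of finite bags to real-valued sums.

We apply the Monte Carlo comparison to the theorem of \citet{wang2026}, for which we know of no earlier proof other than theirs. Once the objective is recentered, one comparison handles the bags and the features together. We make three contributions.

\begin{enumerate}
\item In Section~\ref{subsec:risk}, we recover the RaDR excess-risk theorem at full strength from a dimension-free perturbation bound. The complete proof is one scalar lemma and three short steps (Appendices~\ref{app:moment} and~\ref{app:main}).
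\item In Section~\ref{subsec:noloss}, the same steps give the companion theorem for the exact two-stage estimator. They also show that taking as many features as instances per bag preserves its bound, with no asymptotic conditions.
\item In Section~\ref{subsec:sharp}, an optional refinement lowers the dependence on the ridge parameter from the original $\lambda^{-2}+\lambda^{-4}$ to $\lambda^{-2}$.
\end{enumerate}

\section{Problem Setup and Existing Analysis}\label{sec:setup}

This section fixes the sampling model and the estimators, which are those of \citet{wang2026}. It then identifies where the existing proof spends its effort.

\subsection{Notation}

There are $n$ bags, $N$ instances per bag, and $D$ random features. The ridge parameter $\lambda>0$ is deterministic. Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\PP,\QQ$ are probability measures on $\mathcal X\subset\R^d$. For a real random variable, $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. Given $\delta\in(0,1)$, we set
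\begin{equation}\label{eq:gamma}
p=2\log(3/\delta)>2,
\qquad
\gamma_m=\min\bigl\{2,\sqrt{p/m}\bigr\}.
\end{equation}

\subsection{Two-stage sampling and the one-stage estimator}

The latent pairs $(\PP_i,y_i)_{i=1}^n$ are i.i.d.\ with law $\rho$, and $|y_i|\le C_y$. Given these pairs, the instances $\xb_{ia}\sim\PP_i$, $1\le i\le n$, $1\le a\le N$, are independent. The empirical measure of bag $i$ is $\hP_i$. Write $\rho_X$ for the first marginal of $\rho$ and $f_\rho(\PP)=\E[y\mid\PP]$. Under squared loss, the excess risk is
\[
\mathcal E(f,f_\rho)=\|f-f_\rho\|_{L^2(\rho_X)}^2 .
\]

A bounded kernel $k$ on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_k$, defines the mean embeddings $\mu_\PP=\int k(\xb,\cdot)\,d\PP(\xb)$ and the distribution kernel
\[
K(\PP,\QQ)=\langle\mu_\PP,\mu_\QQ\rangle_{\mathcal H_k}=\iint k\,d\PP\,d\QQ .
\]
The ideal one-stage estimator is kernel ridge regression on the latent pairs:
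\[
\hf_\lambda(\PP)=\sum_{i=1}^n\alpha_iK(\PP_i,\PP),
\qquad
\alphab=(\Kb+n\lambda\Ib)^{-1}\yb,
\qquad
\Kb=[K(\PP_i,\PP_j)]_{i,j=1}^n .
\]
This definition and the positive semidefiniteness of $\Kb$ give
\begin{equation}\label{eq:alpha}
y_j=\hf_\lambda(\PP_j)+n\lambda\alpha_j,
\qquad
\sum_{i=1}^n|\alpha_i|\le\sqrt n\,\frac{\|\yb\|}{n\lambda}\le\frac{C_y}{\lambda}.
\end{equation}

\subsection{Random features and the RaDR estimator}

Let $k(\xb,\xb')=\int\cos\{\omegab^\top(\xb-\xb')\}\,d\Lambda(\omegab)$ for a probability measure $\Lambda$. Draw $(\omegab_r,b_r)_{r=1}^D$ i.i.d.\ from $\Lambda\otimes\mathrm{Unif}[0,2\pi]$, independently of the latent pairs and the bags. Define
\[
z_r(\PP)=\int\sqrt2\cos(\omegab_r^\top\xb+b_r)\,d\PP(\xb),
\qquad
\mub_{\PP,D}=\frac1{\sqrt D}\bigl(z_r(\PP)\bigr)_{r=1}^D,
\]
and $K_D(\PP,\QQ)=\langle\mub_{\PP,D},\mub_{\QQ,D}\rangle$. Boundedness of the cosine and averaging over the phase $b_r$ give
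\begin{equation}\label{eq:features}
|z_r(\PP)|\le\sqrt2,
\qquad
\|\mub_{\PP,D}\|\le\sqrt2,
\qquad
\E[z_r(\PP)z_r(\QQ)]=K(\PP,\QQ).
\end{equation}
Put $\hmu_j=\mub_{\hP_j,D}$. The RaDR predictor is $\hf_{\lambda,N,D}(\PP)=\langle\hw,\mub_{\PP,D}\rangle$, where $\hw\in\R^D$ minimizes
\begin{equation}\label{eq:objective}
\frac1n\sum_{j=1}^n\bigl(\langle\wb,\hmu_j\rangle-y_j\bigr)^2+\lambda\|\wb\|^2 .
\end{equation}
The exact two-stage estimator $\hf_{\lambda,N}$ is defined in the same way, with $\mu_\PP\in\mathcal H_k$ in place of $\mub_{\PP,D}\in\R^D$.

\subsection{Bottlenecks of the existing proof}

\citet{wang2026} pass from $\hf_\lambda$ to $\hf_{\lambda,N}$ and then to $\hf_{\lambda,N,D}$. At each passage they bound kernel entries, then Gram matrices, and then predictors through the resolvent identity. The first passage needs concentration of mean embeddings in $\mathcal H_k$ and a union bound over the bags. The second needs uniform approximation of $k$ on $\mathcal X\times\mathcal X$, which is imported from \citet[Proposition~2]{sutherland2015} and rests on a covering argument. In all, ten lemmas and this uniform approximation theorem precede the final proof.

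Much of this work controls maxima, over bags or over instances. The ridge objective and the excess risk are both averages, and our proof works with averages throughout.

\section{Risk Analysis via Recentering}\label{sec:results}

We first state the theorem to be proved and the bound from which we derive it. We then turn to the exact two-stage estimator and to the dependence on $\lambda$. Assumptions and proofs are collected in Appendix~\ref{app:details}.

\subsection{Risk bounds for RaDR}\label{subsec:risk}

Let $\Bs(n,\lambda,\delta)$ be any bound on $\mathcal E(\hf_\lambda,f_\rho)$ that holds with probability at least $1-\delta$. Let $\epsilon_D(\delta)$ be the explicit radius of \citet{wang2026}, recalled in Definition~\ref{def:eps}.

\begin{theorem}[{\citealp[Theorem~2]{wang2026}}]\label{thm:main}
Under Assumptions~\ref{ass:bounded}--\ref{ass:baseline}, there is a constant $C_3$ that does not depend on $n,N,D,\lambda,\delta$ such that, with probability at least $1-\delta$,
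\[
\mathcal E(\hf_{\lambda,N,D},f_\rho)
\le4\Bs(n,\lambda,\delta/3)
+C_3\left(\frac1{\lambda^2}+\frac1{\lambda^4}\right)
\left(\frac{\log(3n/\delta)}{N}+\epsilon_D(\delta/3)^2\right).
\]
\end{theorem}

Our assumptions are implied by the original ones, and the proof gives $C_3=984\,C_y^2$. Theorem~\ref{thm:main} follows in a few lines from a direct comparison of RaDR with the one-stage estimator.

\begin{theorem}\label{thm:perturb}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:spectral}, with probability at least $1-\delta/3$,
\[
\|\hf_{\lambda,N,D}-\hf_\lambda\|_{L^2(\rho_X)}^2
\le164\,C_y^2\left(\frac1{\lambda^2}+\frac1{\lambda^3}\right)\bigl(\gamma_N^2+\gamma_D^2\bigr).
\]
\end{theorem}

Since $\gamma_m^2\le2\log(3/\delta)/m$, this bound contains no $\log n$, $\log D$, or $d$. It also covers unbounded domains and kernels with infinite second spectral moment, such as the Laplace kernel.

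The proof uses the vector $\ub=\sum_i\alpha_i\hmu_i$, which attaches the ideal coefficients to the observed embeddings. Up to an additive constant, the RaDR objective equals
\begin{equation}\label{eq:G}
G(\wb)=\frac1n\sum_{j=1}^n\bigl(\langle\wb,\hmu_j\rangle-\hf_\lambda(\PP_j)\bigr)^2+\lambda\|\wb-\ub\|^2 .
\end{equation}
In other words, RaDR fits the ideal predictions while shrinking toward $\ub$. At $\wb=\ub$ the penalty vanishes and only squared Monte Carlo errors remain, so the minimizer must lie close to $\ub$.

\begin{remark}
The function $G$ is the classical duality gap of ridge regression, evaluated at the dual point $\alphab$; see \citet{saunders1998} for the dual problem. \citet{zhang2013} also transfer dual coefficients, in the opposite direction, from a randomly projected problem to the exact one. The inequality~\eqref{eq:pointwise} that we draw from $G$ plays the role of the stability bounds of \citet{cortes2010} and \citet[Proposition~9]{sutherland2015}. None of these results is used in the proof.
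\end{remark}

\subsection{The exact estimator and no-loss regimes}\label{subsec:noloss}

Without random features, the argument applies to every bounded kernel.

\begin{proposition}\label{prop:exact}
Under Assumption~\ref{ass:bounded}, with probability at least $1-\delta/3$,
\[
\|\hf_{\lambda,N}-\hf_\lambda\|_{L^2(\rho_X)}^2
\le44\,\kappa^4(1+\kappa^2)\,C_y^2\left(\frac1{\lambda^2}+\frac1{\lambda^3}\right)\gamma_N^2 .
\]
\end{proposition}

This implies Theorem~1 of \citet{wang2026}, as shown in Appendix~\ref{app:exact}. Moreover, $D\ge N$ gives $\gamma_D\le\gamma_N$, so Theorem~\ref{thm:perturb} then matches Proposition~\ref{prop:exact} up to a constant. The no-loss conclusion of \citet[Corollary~1]{wang2026} therefore holds at every sample size, without their requirement that $N$ grow at most polynomially in $n$.

\subsection{Extension to a sharper dependence on regularization}\label{subsec:sharp}

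Evaluating $G$ at a different point removes the term $\lambda^{-3}$. This refinement is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:spectral}, with probability at least $1-\delta/3$,
\[
\|\hf_{\lambda,N,D}-\hf_\lambda\|_{L^2(\rho_X)}^2
\le1600\,C_y^2\,\frac{\log(3/\delta)}{\lambda^2}\left(\frac1N+\frac1D\right).
\]
\end{proposition}

For example, fix $\delta$ and suppose that the one-stage bound has order $\lambda^c$ along a sequence $\lambda=\lambda_n\to0$. By Proposition~\ref{prop:sharp}, RaDR keeps this order once $N$ and $D$ are of order $\lambda^{-c-2}$. Theorem~\ref{thm:main} asks for $\lambda^{-c-4}$, with additional logarithmic factors.

\section{Discussion and Conclusion}\label{sec:discussion}

We have derived the RaDR excess-risk theorem from a completed square and a moment bound for bounded averages. The proof needs no intermediate estimator, resolvent identity, Hilbert-space concentration, or covering argument. What it gives up is simultaneous control over all test distributions. The intermediate lemmas of \citet{wang2026} provide that control, but their theorem neither states nor requires it.

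Two questions remain outside this analysis. First, under source and capacity conditions, \citet{szabo2016} show that bags of size $\lambda^{-c-1}\log n$ suffice for the exact estimator, so the budgets in Section~\ref{subsec:sharp} may be improvable. Second, our moment bounds require features drawn independently of the data, so they do not cover the adaptive selection rules of \citet{wang2026}. The recentering~\eqref{eq:G} holds for any features and may be useful for both questions.

\appendix
\section{Technical Details}\label{app:details}

Appendices~\ref{app:moment} and~\ref{app:main} contain the entire proof of Theorems~\ref{thm:main} and~\ref{thm:perturb}. The last two subsections prove the supplementary propositions.

\subsection{Assumptions and the approximation radius}

We use the sampling model of Section~\ref{sec:setup}. As in \citet{wang2026}, all maps are taken to be measurable.

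\begin{assumption}\label{ass:bounded}
We have $|y|\le C_y$ almost surely and $k(\xb,\xb)\le\kappa^2$ on $\mathcal X$.
\end{assumption}

\begin{assumption}\label{ass:spectral}
The kernel is $k(\xb,\xb')=\int\cos\{\omegab^\top(\xb-\xb')\}\,d\Lambda(\omegab)$ for some probability measure $\Lambda$ on $\R^d$.
\end{assumption}

\begin{assumption}\label{ass:baseline}
For the parameters and confidence levels in use, $\Bs(n,\lambda,\delta)\ge0$ satisfies $\Pr\{\mathcal E(\hf_\lambda,f_\rho)\le\Bs(n,\lambda,\delta)\}\ge1-\delta$.
\end{assumption}

\begin{definition}[\citealp{wang2026}]\label{def:eps}
Given $L>0$, let $\epsilon_D(\delta)$ be the infimum of the set consisting of $3$ and all $t\in(0,\min\{L,3\}]$ with
\[
98\,(L/t)^2\exp\left(-\frac{Dt^2}{32(d+1)}\right)\le\delta .
\]
\end{definition}

The original statement takes $L=\operatorname{diam}(\mathcal X)\,(\int\|\omegab\|^2d\Lambda)^{1/2}$. Our proof works for every $L>0$ and treats $\epsilon_D(\delta)$ only as a number. It uses no approximation property of this radius.

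\subsection{Moments of a bounded average}\label{app:moment}

Hoeffding's lemma \citep{hoeffding1963} states that $\E e^{t(X-\E X)}\le e^{t^2/2}$ for every real $t$ when $|X|\le1$. We use its standard consequence for moments, with $p$ and $\gamma_m$ as in~\eqref{eq:gamma}.

\begin{lemma}\label{lem:moment}
Let $S=m^{-1}\sum_{l=1}^m(X_l-\E X_l)$, where the $X_l$ are independent and $|X_l|\le R$. Then $\|S\|_{L^p}\le R\gamma_m$.
\end{lemma}

\begin{proof}
Scale so that $R=1$; then $|S|\le2$. For $t=\sqrt{pm}$, Hoeffding's lemma gives $\E e^{\pm tS}\le e^{p/2}$. Applying $x\le e^{x-1}$ to $x=t|S|/p$, we obtain
\begin{equation}\label{eq:mgf}
\E\bigl(t|S|/p\bigr)^p\le e^{-p}\,\E e^{t|S|}\le2e^{-p/2}\le1 .
\end{equation}
Hence $\|S\|_{L^p}\le p/t=\sqrt{p/m}$.
\end{proof}

\subsection{Proofs of the RaDR risk bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
Condition on the latent pairs throughout, so that $\alphab$ is fixed. Write $\Delta=\hf_{\lambda,N,D}-\hf_\lambda$. Fix a test distribution $\PP_0$, and set $\hP_0=\PP_0$ and $\hmu_0=\mub_{\PP_0,D}$. With $\ub=\sum_{i=1}^n\alpha_i\hmu_i$, define for $0\le j\le n$
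\[
\xi_j=\langle\ub,\hmu_j\rangle-\hf_\lambda(\PP_j)
=\sum_{i=1}^n\alpha_i\bigl[K_D(\hP_i,\hP_j)-K(\PP_i,\PP_j)\bigr].
\]

\emph{Step 1: complete the square.}
Substitute $y_j=\hf_\lambda(\PP_j)+n\lambda\alpha_j$ into~\eqref{eq:objective}. Up to a constant, the terms $n\lambda\alpha_j$ contribute $-2\lambda\langle\wb,\ub\rangle$, which turns $\lambda\|\wb\|^2$ into $\lambda\|\wb-\ub\|^2$. Thus $\hw$ minimizes the function $G$ in~\eqref{eq:G}, and
\[
\lambda\|\hw-\ub\|^2\le G(\hw)\le G(\ub)=\frac1n\sum_{j=1}^n\xi_j^2 .
\]
Since $\Delta(\PP_0)=\xi_0+\langle\hw-\ub,\hmu_0\rangle$ and $\|\hmu_0\|\le\sqrt2$,
\begin{equation}\label{eq:pointwise}
|\Delta(\PP_0)|\le|\xi_0|+\sqrt{\frac2\lambda}\,\Bigl(\frac1n\sum_{j=1}^n\xi_j^2\Bigr)^{1/2}.
\end{equation}

\emph{Step 2: take $L^p$ norms.}
Because $|z_r|\le\sqrt2$, the bracket in $\xi_j$ has absolute value at most
\[
\Bigl|\frac1D\sum_{r=1}^Dz_r(\PP_i)z_r(\PP_j)-K(\PP_i,\PP_j)\Bigr|
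+\frac{\sqrt2}{D}\sum_{r=1}^D\Bigl(|z_r(\hP_i)-z_r(\PP_i)|+|z_r(\hP_j)-z_r(\PP_j)|\Bigr).
\]
By~\eqref{eq:features}, the first difference is a centered average of $D$ independent variables bounded by $2$. Given the features, each other difference is zero or a centered average of $N$ independent variables bounded by $\sqrt2$. Lemma~\ref{lem:moment}, the triangle inequality, and~\eqref{eq:alpha} therefore give
\[
\|\xi_j\|_{L^p}\le\frac{C_y}{\lambda}(2\gamma_D+4\gamma_N),
\qquad 0\le j\le n .
\]
The root mean square in~\eqref{eq:pointwise} obeys the same bound, by the triangle inequality in $L^{p/2}$. Hence
\begin{equation}\label{eq:M}
\|\Delta(\PP_0)\|_{L^p}\le M:=\frac{C_y}{\lambda}\Bigl(1+\sqrt{2/\lambda}\Bigr)(2\gamma_D+4\gamma_N).
\end{equation}

\emph{Step 3: average over the test distribution.}
The bound $M$ does not depend on $\PP_0$. By Jensen's inequality and Tonelli's theorem,
\[
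\E\|\Delta\|_{L^2(\rho_X)}^p\le\int\E|\Delta(\PP_0)|^p\,d\rho_X(\PP_0)\le M^p .
\]
Markov's inequality gives $\Pr\{\|\Delta\|_{L^2(\rho_X)}^2>eM^2\}\le e^{-p/2}=\delta/3$. As $M$ is deterministic, this also holds without the conditioning. Finally, Cauchy--Schwarz gives $M^2\le60\,C_y^2(\lambda^{-2}+\lambda^{-3})(\gamma_N^2+\gamma_D^2)$, and $60e<164$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\mathcal E(\hf_{\lambda,N,D},f_\rho)\le2\mathcal E(\hf_\lambda,f_\rho)+2\|\Delta\|_{L^2(\rho_X)}^2$. By Assumption~\ref{ass:baseline} and Theorem~\ref{thm:perturb}, with probability at least $1-2\delta/3$ this is at most
\[
2\Bs(n,\lambda,\delta/3)+328\,C_y^2(\lambda^{-2}+\lambda^{-3})(\gamma_N^2+\gamma_D^2).
\]
Here $2\lambda^{-3}\le\lambda^{-2}+\lambda^{-4}$ and $\gamma_N^2\le2\log(3n/\delta)/N$. Any $t\le L$ satisfying the inequality of Definition~\ref{def:eps} at level $\delta/3$ has $Dt^2\ge32(d+1)\log(294/\delta)\ge p$, so $t\ge\gamma_D$. Since also $3\ge\gamma_D$, we get $\gamma_D\le\epsilon_D(\delta/3)$. The theorem follows with $C_3=984\,C_y^2$.
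\end{proof}

\subsection{Proof of the exact two-stage bound (Proposition~\ref{prop:exact})}\label{app:exact}

\begin{proof}
Step~1 holds in $\mathcal H_k$, with $K$ in place of $K_D$ and $\kappa$ in place of $\sqrt2$. For Step~2, extend $K$ bilinearly to signed measures and write
\[
K(\hP_i,\hP_j)-K(\PP_i,\PP_j)=K(\hP_i-\PP_i,\hP_j)+K(\PP_i,\hP_j-\PP_j).
\]
By Lemma~\ref{lem:moment}, the second term has $L^p$ norm at most $\kappa^2\gamma_N$. When $i\ne j$, so does the first, by conditioning on $\hP_j$. When $i=j$, the first term is the average over $a$ of
\[
\frac1N\sum_{l=1}^Nk(\xb_{il},\xb_{ia})-\int k(\xb,\xb_{ia})\,d\PP_i(\xb).
\]
Given $\xb_{ia}$, the summands are independent, and only the term $l=a$ is biased. Its bias contributes at most $2\kappa^2/N\le2\kappa^2\gamma_N$. Thus every entry error has $L^p$ norm at most $4\kappa^2\gamma_N$. Step~3 now applies with $M=4\kappa^2\gamma_NC_y\lambda^{-1}(1+\kappa\lambda^{-1/2})$, and $16e<44$.
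\end{proof}

Combine this with Assumption~\ref{ass:baseline} at level $\delta/2$, as in the proof of Theorem~\ref{thm:main}, and use $\log(3/\delta)\le2\log(2n/\delta)$. With probability at least $1-\delta$, we obtain
\[
\mathcal E(\hf_{\lambda,N},f_\rho)\le2\Bs(n,\lambda,\delta/2)+C_2\bigl(\lambda^{-2}+\lambda^{-4}\bigr)\frac{\log(2n/\delta)}{N},
\]
where $C_2$ depends only on $\kappa$ and $C_y$. This is Theorem~1 of \citet{wang2026}.

\subsection{Proof of the sharper bound (Proposition~\ref{prop:sharp})}\label{app:sharp}

We need the standard Bernstein-type variant of Lemma~\ref{lem:moment}.

\begin{lemma}\label{lem:variance}
In Lemma~\ref{lem:moment}, suppose also that $\E X_l^2\le\sigma^2$ for all $l$ and $2pR^2\le m\sigma^2$, where $\sigma>0$. Then $\|S\|_{L^p}\le\sigma\sqrt{2p/m}$.
\end{lemma}

\begin{proof}
Take $t=\sqrt{pm/2}/\sigma$, so that $t|X_l-\E X_l|/m\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\pm tS}\le e^{t^2\sigma^2/m}=e^{p/2}$. Then~\eqref{eq:mgf} gives $\|S\|_{L^p}\le p/t$.
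\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Keep the notation and conditioning of Appendix~\ref{app:main}. Rescale the responses so that $C_y=1$, and put $s=\sqrt{p/N}+\sqrt{p/D}$. By Step~3 and $576e<1600$, it suffices to prove
\begin{equation}\label{eq:goal}
\|\Delta(\PP_0)\|_{L^p}\le12s/\lambda .
\end{equation}

For $\lambda\ge1$, this follows from~\eqref{eq:M}. Next, comparison with $\wb=0$ in~\eqref{eq:objective} gives $\|\hw\|^2\le1/\lambda$, while Cauchy--Schwarz and~\eqref{eq:alpha} give
\[
\hf_\lambda(\PP_0)^2\le\alphab^\top\Kb\alphab\le\alphab^\top\yb\le1/\lambda .
\]
Hence $|\Delta(\PP_0)|\le3/\sqrt\lambda$, which proves~\eqref{eq:goal} when $\lambda D\le4p$. We may therefore assume that $\lambda<1$ and $\lambda D>4p$.

Let $a_r=\sum_i\alpha_iz_r(\PP_i)$ and $\vb=D^{-1/2}(a_r)_{r=1}^D$. The $a_r$ are i.i.d., with $|a_r|\le\sqrt2/\lambda$ and $\E a_r^2=\alphab^\top\Kb\alphab\le1/\lambda$. For $0\le j\le n$, the error $\zeta_j=\langle\vb,\hmu_j\rangle-\hf_\lambda(\PP_j)$ splits as
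\[
\zeta_j=\frac1D\sum_{r=1}^D\bigl(a_rz_r(\PP_j)-\E[a_rz_r(\PP_j)]\bigr)
+\frac1D\sum_{r=1}^Da_r\bigl(z_r(\hP_j)-z_r(\PP_j)\bigr).
\]
Lemma~\ref{lem:variance}, with $R=\sigma^2=2/\lambda$, bounds the $L^p$ norm of the first average by $2\sqrt{p/(\lambda D)}$. Given the features, Lemma~\ref{lem:moment} bounds that of the second by $\gamma_NA$, where $A=D^{-1}\sum_r\sqrt2|a_r|$. Lemma~\ref{lem:variance} applies to $A-\E A$ with the same parameters, so
\[
\|A\|_{L^p}\le\sqrt{2/\lambda}+2\sqrt{p/(\lambda D)}\le3/\sqrt\lambda .
\]
It follows that $\|\zeta_j\|_{L^p}\le3s/\sqrt\lambda$.

The distance $\|\ub-\vb\|$ is the root mean square over $r$ of $\sum_i\alpha_i(z_r(\hP_i)-z_r(\PP_i))$. As in Step~2, its $L^p$ norm is at most $\sqrt2\gamma_N/\lambda\le\sqrt2s/\lambda$.

Finally, $\lambda\|\hw-\ub\|^2\le G(\hw)\le G(\vb)=n^{-1}\sum_{j=1}^n\zeta_j^2+\lambda\|\ub-\vb\|^2$. Therefore
\[
|\Delta(\PP_0)|\le|\zeta_0|+\sqrt2\,\|\hw-\vb\|
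\le|\zeta_0|+2\sqrt2\,\|\ub-\vb\|+\sqrt{\frac2\lambda}\,\Bigl(\frac1n\sum_{j=1}^n\zeta_j^2\Bigr)^{1/2}.
\]
The right side has $L^p$ norm at most $(3+4+3\sqrt2)s/\lambda$, which proves~\eqref{eq:goal}.
\end{proof}

\end{document}
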